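# Universal Denoising of Stationary Signals under Bounded-Depth Network Losses, at All but Countably Many Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary signal or image with amplitudes in a bounded interval is observed through a known memoryless channel. Existing universal denoisers reach the Bayes risk when the loss is a sum of per-symbol terms. We treat losses computed from the whole signal by a network of bounded depth, whose layers have bounded operator norm and whose activations are Lipschitz functions of boundedly many linear forms. Widths and receptive fields are unrestricted, so Fourier-domain, wavelet-domain and learned feature losses are included.

From the noisy data alone we construct an estimate of the posterior whose Bayes response attains the Bayes risk asymptotically, uniformly over these losses. For Gaussian, Poisson and speckle noise, this holds for every stationary source at every noise level outside a countable set depending on the source. For other invertible channels that are continuous in total variation, it holds under a stability condition. The main step is an invariance principle: such networks cannot distinguish a law with Kolmogorov-type mixing from the product of its long blocks. We also construct a bounded Lipschitz loss under which no denoiser of sequences is universal. The results are asymptotic and give no rate.

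## I. Introduction

Let a signal $X$ with components in $[a,b]$ be corrupted by a known memoryless channel. A denoiser is universal if, without knowing the law of $X$, it asymptotically matches the best denoiser designed for that law. Such schemes were found for finite alphabets in [2] and for general output alphabets in [3]. Sivaramakrishnan and Weissman [1] treated continuous amplitudes and a general Lipschitz per-symbol loss.

These results use the additivity of the loss in an essential way. For an additive loss, the Bayes denoiser needs only the posterior of one symbol at a time, and a sliding window approximates that posterior. Later work on combining denoisers [4] and on compression-based denoising [5] also uses per-symbol losses. The bounds of [6] assume that the law belongs to a known family.

Many criteria used for sound and images are not additive. Speech is compared through spectral amplitudes [7], and images through the features of a trained network [8]. Each feature may involve the entire signal. The Bayes denoiser then depends on the joint posterior of all $n$ symbols, while the data consist of one noisy realization.

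Ergodic theory suggests that this cannot be overcome. Products of long blocks approximate a process against all Lipschitz test functions only when the process is Bernoulli [9]. No estimator achieves such an approximation for all ergodic processes [10]. Even a Kolmogorov process, one whose remote past is trivial, need not be Bernoulli [11].

We show that this obstruction does occur in denoising, but that networks of bounded depth cannot detect it.

- **Invariance (Theorem 1).** Under Kolmogorov-type conditions, with no mixing rate, a law and the product of its long blocks look alike to all networks of bounded depth, layer norm and activation fan-in.
- **Universality (Theorems 2 and 3).** A two-pass scheme attains the Bayes risk for all losses computed by such networks, provided the source and channel form a stable pair. In Gaussian, Poisson or speckle noise, every bounded stationary source is stable at all but countably many noise levels.
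- **Converse (Theorem 4).** For every channel that is continuous in total variation, some bounded Lipschitz loss on sequences admits no universal denoiser.

The closest earlier results to Theorem 1 that we know are of two kinds. Peligrad and Wu [12] prove a central limit theorem for Fourier coefficients without a mixing rate. Invariance principles for low-degree polynomials are known under independence [13] and under limited independence [14].

We borrow the replacement argument of [13] and the separation of influential variables used in [15]. Correcting approximate independence by mixing is in the spirit of [16]. Perturbation by a weak extra observation appears in [17], and a related entropy argument for filters in [18]. The converse iterates Shamir's secret sharing [19].

Section II fixes the setting and Section III describes the scheme. Section IV presents the invariance principle, Section V the universality results and Section VI the converse. Section VII concludes. The longer proofs are in the appendices.

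## II. Problem Setting and Notations

The source $X=(X_i)_{i\in\mathbb Z^q}$ is stationary with values in $[a,b]$, where $a<b$. It need not be ergodic. Sequences correspond to $q=1$ and images to $q=2$. The denoiser sees the noisy field $Y$ on a cube $\Omega$ of $n$ sites.

A channel is *admissible* if it has the following properties.

- **C1.** Given $X$, the $Y_i$ are independent, with densities $f_{X_i}$ relative to a $\sigma$-finite measure.
- **C2.** The map $x\mapsto f_x$ is continuous from $[a,b]$ to $L^1$.
- **C3.** Distinct laws on $[a,b]$ induce distinct output laws.

By C3, no nonzero signed measure annihilates all the functions $x\mapsto\Pr_x(Y_0\in A)$. The Hahn–Banach and Stone–Weierstrass theorems then show that, for every finite set $J$ of sites,

$$\{x_J\mapsto E_x h(Y_J)\}\ \text{ is dense in } C([a,b]^J), \tag{1}$$

where $h$ ranges over finite linear combinations of indicators of measurable rectangles.

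**Definition 1.** Let $L$ be a positive integer. A *layer* is a map $v\mapsto(\sigma_j(A_jv))_j$ with any finite number of units $j$, such that:

- each matrix $A_j$ has at most $L$ rows;
- the matrix obtained by stacking the $A_j$ has Euclidean operator norm at most $L$;
- each $\sigma_j$ is real-valued and $1$-Lipschitz.

A *network of order $L$* is a composition of at most $L$ layers. A *test of order $L$* is a function

$$\Phi(x)=\frac1n\|F(x)\|^2+\frac1{\sqrt n}G(x),\qquad x\in[a,b]^n,$$

where $F$ and $G$ are networks of order $L$, $G$ is scalar, and $\|F\|\le L\sqrt n$ on $[a,b]^n$.

We require two things of the losses $\Lambda_n(x,\hat x)$.

- **L1.** Each $\Lambda_n$ is continuous on $[a,b]^n\times[a,b]^n$.
- **L2.** For some $L$ independent of $n$, every function $\Lambda_n(\cdot,\hat x)$ is a test of order $L$.

No shift invariance is assumed, and the networks for different $n$ may be unrelated. The class contains the per-symbol losses of [1] that are continuous in $\hat x$. It also contains

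$$\frac1n\|U(x-\hat x)\|_1,\qquad \frac1n\big\|\,|Ux|-|U\hat x|\,\big\|^2,\qquad \frac1n\|\Psi(x)-\Psi(\hat x)\|^2,$$

where $U$ is any unitary matrix, $|\cdot|$ acts coordinatewise, and $\Psi$ is any network of bounded order.

For laws $\mu,\nu$ on $[a,b]^n$, let

$$\rho_L(\mu,\nu)=\sup_\Phi|E_\mu\Phi-E_\nu\Phi|,$$

with the supremum over tests of order $L$. Let $\bar d(\mu,\nu)$ be the minimum of $E\|x-x'\|_1/n$ over couplings. Networks of order $L$ are $L^L$-Lipschitz, so

$$\rho_L\le C_L\sqrt{\bar d}, \tag{2}$$

where $C_L$ depends only on $L$ and $b-a$. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $\operatorname{avg}$ for an arithmetic mean.

## III. Construction of the Universal Denoiser

A *block length* is a power of $2^q$. Fix a block length $k$ and a cube $B$ of $k$ sites. For a law $P$ on $[a,b]^B$, let $f_P$ be the output density and $P_y$ the posterior given the output $y$. Put $P_y=P$ where $f_P(y)=0$.

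**Lemma 1.** For an admissible channel and each $k$, there is $\delta>0$ such that $\bar d(P,P')\le5\delta$ and $\bar d(P,P'')\le5\delta$ imply

$$\int\bar d(P'_y,P''_y)f_P(y)\,dy\le 1/k.$$

Choose a finite $\delta$-net $\mathcal P$ of the laws on $[a,b]^B$. By Kantorovich duality, the Arzelà–Ascoli theorem and (1), there are finitely many bounded functions $h_i$ such that

$$\Big|\bar d(P,P')-\max_i\Big|\int h_i(f_P-f_{P'})\Big|\Big|\le\delta\quad\text{for all }P,P'. \tag{3}$$

Tile the largest possible subcube of $\Omega$ by translates $B_1,\dots,B_M$ of $B$.

**First pass.** As in [1], fit an input law to the observed statistics:

$$\hat P\in\arg\min_{P\in\mathcal P}\ \max_i\Big|\int h_if_P-\frac1M\sum_{j=1}^Mh_i(Y_{B_j})\Big|.$$

**Second pass.** Form the product posterior and take a measurable Bayes response:

$$\hat\mu_n=\bigotimes_{j=1}^M\hat P_{Y_{B_j}},\qquad \hat X^n\in\arg\min_{\hat x\in[a,b]^n}\int\Lambda_n(x,\hat x)\,\hat\mu_n(dx). \tag{4}$$

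Sites outside the tiles receive the value $a$ under $\hat\mu_n$. The loss enters only in the last minimization, which is over the whole signal.

For the analysis, let $T$ be the empirical law of the clean tiles. Let $S$ be a nearest point of $\mathcal P$ to $T$, and set

$$\bar P=E[T\mid S],\qquad \mu_n'=\bigotimes_{j=1}^M\bar P_{Y_{B_j}},$$

with the same convention outside the tiles.

**Lemma 2.** For an admissible channel there are block lengths $k=k_n\to\infty$, independent of the source, such that the tiles miss $o(n)$ sites, $\log|\mathcal P|=o(n)$, and $E\bar d(\hat\mu_n,\mu_n')\to0$.

We use this choice of $k_n$ from now on. Both lemmas are proved in Appendix A.

## IV. An Invariance Principle for Networks of Bounded Depth

In this section $\mathcal A\subset[a,b]$ is finite. We let $n\to\infty$ along a sequence whose terms are eventually divisible by each block length.

Let $\mathcal B_k$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length $k$. For a block $I$, the symbol $v_{<I}$ denotes the coordinates before $I$, and $v_{\le I}$ includes those in $I$. For a shorter block $J$, let $J^k$ be the member of $\mathcal B_k$ containing it. For a law $\mu$ with block marginals $\mu_I$, put $\mu^{[k]}=\bigotimes_{I\in\mathcal B_k}\mu_I$.

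Our laws will be posteriors and hence random. We write $\mathbb E$ for the average over that randomness.

**Definition 2.** A sequence of random laws $\mu_n$ on $\mathcal A^n$ is *regular* if

$$\lim_{k\to\infty}\limsup_n\frac1n\sum_{I\in\mathcal B_k}\mathbb E\,\mathsf I_{\mu_n}(v_I;v_{<I})=0 \tag{R1}$$

and, for every block length $m$,

$$\lim_{k\to\infty}\limsup_n\ \operatorname*{avg}_{J\in\mathcal B_m}\mathbb E\,\mathsf I_{\mu_n}(v_J;v_{<J^k})=0. \tag{R2}$$

**Theorem 1.** If $(\mu_n)$ is regular, then for every $L$,

$$\lim_{k\to\infty}\limsup_n\ \mathbb E\,\rho_L\big(\mu_n,\mu_n^{[k]}\big)=0.$$

A stationary finite-valued sequence satisfies (R1) because it has an entropy rate. It satisfies (R2) if its remote past is trivial. Theorem 1 therefore covers all finite-valued Kolmogorov processes. With $\bar d$ in place of $\rho_L$, it would be false by [9], [11].

### Intuition behind the proof of Theorem 1

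We first change a small fraction of the symbols so that moments of low degree factor exactly over long blocks. We then approximate the network by a polynomial of low degree.

The difficulty is that higher moments require longer blocks, while the usual polynomial approximations require a degree that grows with the block length. Lemma 4 breaks this circle. It finds a scale at which each block, apart from boundedly many coordinates in total, has little influence on a given unit. At that scale the required degree does not depend on the block length.

A function on $\mathcal A^n$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Fix block lengths $1=\ell_0<\ell_1<\cdots$ and positive numbers $c_0,c_1,\dots$.

**Definition 3.** A law $\nu$ on $\mathcal A^n$, with $\ell_R$ dividing $n$, is *exact to order $R$* if the following hold for every $r\le R$ and $I\in\mathcal B_{\ell_r}$:

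1. Every point of $\mathcal A^I$ has $\nu_I$-probability at least $c_r$.
2. $E_\nu[f(v_I)\mid v_{<I}]$ is constant whenever $f$ has degree at most $r$.

Conditioning successively from the last block gives a useful consequence. For $r\le R$, a function of degree at most $r$ has the same mean under all of the laws

$$\nu,\qquad \nu^{[\ell_r]},\qquad \nu_{\le I}\otimes\bigotimes_{I'>I}\nu_{I'}\quad(I,I'\in\mathcal B_{\ell_r}). \tag{5}$$

**Lemma 3.** Let $(\mu_n)$ be regular and $\epsilon>0$. There are deterministic sequences $(\ell_r)$ and $(c_r)$ with the following property. For every $R$ and all large $n$, there are random laws $\nu_n$, exact to order $R$, such that $\limsup_n\mathbb E\,\bar d(\mu_n,\nu_n)\le\epsilon$.

**Lemma 4.** Fix $(\ell_r)$, $(c_r)$, positive integers $d,L$, and $\eta>0$. There are $D$ and $R$, independent of $n$, with the following property. Let $\nu$ be exact to order $R$, let $P$ be a vector of at most $L$ functions of degree at most $d$, and let $\sigma$ be $1$-Lipschitz. Then some $Q$ of degree at most $D$ satisfies

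$$\|\sigma(P)-Q\|_{L^2(\nu)}\le\eta\,\|P-E_\nu P\|_{L^2(\nu)}.$$

These lemmas are proved in Appendices B and C.

*Proof of Theorem 1.* Fix $\epsilon>0$ and take the sequences of Lemma 3. Let $\bar\nu$ be any law that is exact to sufficiently high order. Norms below are in $L^2(\bar\nu)$.

Suppose the output $h$ of the first few layers of a network is within $e\sqrt n$ of a vector $P$ of bounded degree. We have $\|h-Eh\|\le\Gamma\sqrt n$, where $\Gamma=L^L(b-a)$. Hence the inputs $A_jP$ to the next layer have total variance at most $L^2(\Gamma+e)^2n$. Applying Lemma 4 to each unit approximates that layer, with bounded degree, to within

$$\big(Le+\eta L(\Gamma+e)\big)\sqrt n.$$

Start with $e=0$ and degree one, and take $\eta$ small. We obtain $D$ and $R$ such that every network of order $L$ is within $\epsilon\sqrt n$ of a vector of degree at most $D$. These constants do not depend on $n$, $\bar\nu$ or the network. Increase $R$ so that $R\ge2D$.

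Let $\nu=\nu_n$ come from Lemma 3, and fix $k\ge\ell_R$. The law $\nu^{[k]}$ is exact to order $R$, with the same conditional means as $\nu$ in Definition 3. So is $\bar\nu=(\nu+\nu^{[k]})/2$.

Every test of order $L$ is therefore within $\epsilon(2L+1+\epsilon)$ in $L^1(\bar\nu)$ of a function of degree at most $2D$. By (5), that function has equal means under $\nu$ and $\nu^{[k]}$. Thus

$$\rho_L(\nu,\nu^{[k]})\le2\epsilon(2L+1+\epsilon).$$

Restricting a coupling to blocks shows that $\bar d(\mu_n^{[k]},\nu^{[k]})\le\bar d(\mu_n,\nu)$. By (2),

$$\limsup_n\mathbb E\,\rho_L(\mu_n,\mu_n^{[k]})\le2C_L\sqrt\epsilon+2\epsilon(2L+1+\epsilon)$$

for all $k\ge\ell_R$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## V. Universality in the Stochastic Setting

The source itself need not mix. What matters is the posterior, and the following condition makes it regular.

**Definition 4.** A source and a channel form a *stable pair* if the following holds for every finite $J$, bounded measurable $f$ and $\eta>0$. There is an admissible channel whose output $Y'$, conditionally independent of $Y$ given $X$, satisfies

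$$\big\|E[f(X_J)\mid Y,Y']-E[f(X_J)\mid Y]\big\|_2\le\eta. \tag{6}$$

In words, a sufficiently weak second look at the signal changes a given local estimate only slightly.

**Theorem 2.** Let a stationary source and an admissible channel form a stable pair. Let $\mu_n$ be the law of $X_\Omega$ given the entire field $Y$. Then, for every $L$,

$$E\rho_L(\hat\mu_n,\mu_n)\to0.$$

Consequently, for all losses satisfying L1 and L2,

$$0\le E\Lambda_n(X_\Omega,\hat X^n)-\inf_gE\Lambda_n(X_\Omega,g(Y))\le2E\rho_L(\hat\mu_n,\mu_n)\to0.$$

The infimum is over all measurable denoisers, which may use the source law and observations outside $\Omega$.

The proof is in Appendix D. The supremum defining $\rho_L$ lies inside the expectation. Hence a sample from $\hat\mu_n$ matches the true posterior on tests of bounded order even when the test is chosen after seeing $Y$.

Call a family $(W_t)_{t>0}$ of admissible channels a *chain* if it has the following property. For $s<t$, an output of $W_t$ can be randomly transformed, without knowing the input, into conditionally independent outputs of $W_s$ and of some admissible channel. Three examples are:

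- Gaussian noise, $Y=x+t^{-1/2}Z$ with $Z$ standard normal;
- Poisson noise with mean $tx$, when $a\ge0$;
- speckle, $Y=x\sqrt{G_t}$ with $G_t$ a gamma variable of shape $t$, when $a>0$. The case $t=1$ is Rayleigh noise.

In each example, independent outputs at $s$ and $t-s$ have a sufficient statistic distributed as one output at $t$. Condition C3 follows from uniqueness of Fourier transforms, moments and Laplace transforms, respectively.

**Theorem 3.** For every chain and every stationary source, the pair formed with $W_t$ is stable for all $t$ outside a countable set. Theorem 2 therefore applies at all such $t$. The exceptional set depends on the source, but not on $L$ or the loss.

*Proof.* Let $Y^{(t)}$ be the output of $W_t$. For fixed $J$ and $f$, the function

$$e_f(t)=\big\|E[f(X_J)\mid Y^{(t)}]\big\|_2^2$$

is nondecreasing. Split an output of $W_{t+s}$ into an output $Y$ of $W_t$ and a second output $Y'$. The square of the left side of (6) is then at most $e_f(t+s)-e_f(t)$.

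For every finite $J$, choose a countable dense family of continuous functions $f$, and exclude the discontinuities of the corresponding $e_f$. This is a countable set. At any other $t$, condition (6) holds for these functions by taking $s$ small. It extends to bounded measurable functions by approximation in $L^2$. ∎

## VI. A Converse for General Lipschitz Losses

Condition L2 cannot be replaced by Lipschitz continuity.

**Theorem 4.** Let $q=1$ and let the channel satisfy C1 and C2. There are a constant $C$ and functions $F_n:[a,b]^n\to[0,1]$ satisfying

$$|F_n(x)-F_n(x')|\le\frac Cn\|x-x'\|_1$$

such that the following holds for $\Lambda_n(x,\hat x)=|F_n(x)-F_n(\hat x)|$. For every sequence of denoisers, possibly randomized, there is a stationary ergodic source whose Bayes risk is zero for all $n$, while the expected loss of the denoisers has upper limit at least $1/2$.

The proof is in Appendix E.

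The failure is not confined to countably many noise levels. Consider denoisers for Gaussian noise that depend measurably on $t\in(0,1]$. Choosing $t$ uniformly and adding noise turns them into a randomized denoiser for $W_1$. Theorem 4 and Fatou's lemma then give one source on which they fail for a set of $t$ of positive measure.

## VII. Conclusion and Future Directions

For stable pairs, one blockwise estimate of the posterior is asymptotically optimal under all network losses of bounded order, however far their receptive fields extend. In Gaussian, Poisson and speckle noise, stability holds for each bounded stationary source outside a countable set of noise levels. No corresponding statement holds for all Lipschitz losses.

We have not determined whether the exceptional noise levels are necessary. The proof gives no useful rate, and the minimization in (4) may be expensive. It would also be interesting to find how quickly the depth may grow with $n$.

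## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose the lemma fails. By compactness there are sequences $P_j,P_j',P_j''$ with a common weak limit $P$ for which the integral exceeds $1/k$.

For continuous $\phi$, the map $x\mapsto\phi(x)f_x$ on $[a,b]^B$ is continuous into $L^1$. Its integral against each of the three sequences therefore converges in $L^1$ to its integral against $P$.

Take $\phi=1$ and a countable dense family of $\phi$. By Bayes' formula, $(P_j')_y$ and $(P_j'')_y$ converge weakly to $P_y$ in $f_P$-probability. Also $f_{P_j}\to f_P$ in $L^1$. The metric $\bar d$ is bounded and metrizes weak convergence, so the integral tends to zero. This is a contradiction. ∎

*Proof of Lemma 2.* Fix $k$ and condition on the clean signal. This fixes $T$, $S$ and $\bar P$. By convexity, $\bar d(\bar P,S)\le\delta$, so $\bar d(\bar P,T)\le2\delta$.

The noisy tiles are independent. By Chebyshev's inequality, all empirical means of the $h_i$ are within $\delta$ of $\int h_if_T$, except with probability $O_k(1/M)$. When they are, (3) shows that $S$ has objective at most $3\delta$ in the first pass. Hence $\bar d(\hat P,T)\le5\delta$.

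For each $P\in\mathcal P$ within $5\delta$ of $T$, the variable

$$\operatorname*{avg}_j\bar d\big(P_{Y_{B_j}},\bar P_{Y_{B_j}}\big)$$

has mean at most $1/k$ by Lemma 1, and variance $O(1/M)$. Since $\mathcal P$ is finite,

$$E\bar d(\hat\mu_n,\mu_n')\le1/k+O_k(M^{-1/2})$$

uniformly over sources. Now let $k_n$ increase sufficiently slowly. ∎

## Appendix B. Proof of Lemma 3

Expectations $E$ are under $\mu_n$. For a family $f=(f_J)$ indexed by the blocks of one fixed length, put

$$\langle f\rangle=\limsup_n\operatorname*{avg}_J\mathbb E\,E|f_J|.$$

We consider uniformly bounded families in which $f_J$ is a function of $v_{\le J}$, possibly depending on $\mu_n$. Call $f$ *local* if, for each $\eta>0$, there are a block length $m$ and such a family $f'$ with $\langle f-f'\rangle\le\eta$, where $f_J'$ uses only coordinates in $J^m$.

Local families have two properties.

**(i)** *For fixed $k$, the family $E[f_J\mid v_{<J^k}]$ is local.*

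Write $I=J^k$ and $K=J^m$, enlarging $m$ so that $I\subset K$. Let $K^-$ be the part of $K$ before $I$. Pinsker's inequality gives

$$E\big|E[f_J'\mid v_{<I}]-E[f_J'\mid v_{K^-}]\big|\le C\,\mathsf I(v_I;v_{<K}\mid v_{K^-})^{1/2}.$$

Summed over $I$, these informations equal $\sum_K\mathsf I(v_K;v_{<K})$. Let $m\to\infty$ and use (R1).

**(ii)** *As $k\to\infty$, $\langle E[f_J\mid v_{<J^k}]-Ef_J\rangle\to0$.*

For $f'$ this follows from Pinsker's inequality and (R2) at block length $m$. The general case follows by approximation.

**Construction.** Let $\gamma=\min\{1,\epsilon/(2(b-a))\}$. For each $J\in\mathcal B_{\ell_r}$ we define a law $\kappa_J$ on $\mathcal A^J$, depending on $v_{\le J}$. Its entries will be local and at least $c_r$. Start with

$$\kappa_{\{i\}}=(1-\gamma)\delta_{v_i}+\gamma\,\mathrm{Unif}(\mathcal A),\qquad c_0=\gamma/|\mathcal A|.$$

Suppose level $r$ is defined. Write $I=J^{\ell_{r+1}}$ and set

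$$\lambda_J=E\kappa_J,\qquad p_J=E[\kappa_J\mid v_{<I}].$$

By (ii), we can choose $\ell_{r+1}>\ell_r$ so that $\langle\|p_J-\lambda_J\|_1\rangle\le c_r\gamma2^{-r-1}$. Define

$$\theta_J=\min_{u\in\mathcal A^J}\frac{\lambda_J(u)}{p_J(u)},\qquad \tilde\kappa_J=\theta_J\kappa_J+(\lambda_J-\theta_Jp_J),\qquad \kappa_I=\bigotimes_{J\subset I}\tilde\kappa_J.$$

The term in parentheses is a nonnegative measure of mass $1-\theta_J$. Thus $\tilde\kappa_J$ is a probability law, and

$$E[\tilde\kappa_J\mid v_{<I}]=\lambda_J,\qquad 1-\theta_J\le\|p_J-\lambda_J\|_1/c_r. \tag{7}$$

Since $\theta_J\ge c_r$, we may take $c_{r+1}=c_r^{2\ell_{r+1}/\ell_r}$. The entries of $\kappa_I$ are uniformly Lipschitz functions of boundedly many entries of the $\kappa_J$ and $p_J$. They are therefore local by (i). This completes the recursion, which does not involve $R$.

Given $R$, put

$$\nu_n=E\bigotimes_{I\in\mathcal B_{\ell_R}}\kappa_I.$$

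Draw $v\sim\mu_n$, and then draw a second word from this product. Each level increases the expected fraction of changed symbols by at most $\operatorname{avg}_JE(1-\theta_J)$. By (7),

$$\limsup_n\mathbb E\,\bar d(\mu_n,\nu_n)\le(b-a)\Big(\gamma+\sum_{r\ge0}\gamma2^{-r-1}\Big)\le\epsilon.$$

**Exactness.** By (7), the marginal of $\nu_n$ on each block $J$ of level $r\le R$ is $\lambda_J$. This proves the first requirement of Definition 3.

For a block $I$, let $\mathcal V_I$ be the linear space of signed measures $\xi$ on $\mathcal A^I$ satisfying

$$\int g\,\big(f(u_K)-\lambda_K(f)\big)\,\xi(du)=0. \tag{8}$$

Here $K\subseteq I$ is any block of the hierarchy, $f$ has degree at most the level of $K$, and $g$ is any function of the coordinates of $I$ before $K$. We prove by induction that

$$E[\kappa_I\mid v_{<I}]\in\mathcal V_I. \tag{9}$$

At level zero there is no constraint. Let $I$ have level $r+1$, with children $J$. By averaging (9), both $p_J$ and $\lambda_J$ lie in $\mathcal V_J$. Since $\theta_J$ and $p_J$ depend only on $v_{<I}$,

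$$E[\tilde\kappa_J\mid v_{<J}]\in\mathcal V_J. \tag{10}$$

For $K\subseteq J$, it suffices to check (8) when $g$ is a product over the children of $I$. The factors $\tilde\kappa_{J'}$ with $J'<J$ depend only on $v_{<J}$. Conditioning on $v_{<J}$ and using (10) gives zero.

For $K=I$, it suffices to take a product $f=\prod_Jf_J$ involving at most $r+1$ coordinates. If they all lie in one child, then $E[\kappa_I(f)\mid v_{<I}]$ is constant by (7). Otherwise each $f_J$ involves at most $r$ coordinates. Applying (10) successively from the last child gives the constant $\prod_J\lambda_J(f_J)$. In either case the constant equals its mean $\lambda_I(f)$, which proves (9).

Finally, apply the same conditioning argument to the product of the level-$R$ kernels, using (9). This gives the second requirement of Definition 3. ∎

## Appendix C. Proof of Lemma 4

We use the following form of hypercontractivity [20, Theorem 10.21]. On a finite product space whose factors have all atoms of mass at least $c$, a sum $f$ of functions of at most $D$ factors satisfies

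$$\|f\|_4\le(\sqrt3\,c^{-1/4})^D\|f\|_2. \tag{11}$$

The case of zero variance is trivial. By translation and scaling, assume that $EP=0$, $\|P\|_2=1$ and $\sigma(0)=0$. Put $\epsilon=\min\{\eta,1\}/4$.

Mollify $\sigma$, changing it uniformly by at most $\epsilon$. It remains $1$-Lipschitz, and its second and third derivatives are bounded in terms of $\epsilon$ and $L$.

**Step 1: choosing a scale.** Call the blocks of level $2d$ *cells*. Take the Hoeffding decomposition $P=\sum_AP_A$ under the product law $\nu^{[\ell_{2d}]}$. Here $A$ ranges over sets of at most $d$ cells, and $P_A$ depends only on those cells.

Each $P_A$ has degree at most $d$, because integrating out cells does not increase degree. By (5), the $P_A$ are orthogonal, with the same norms, under $\nu$ and under every $\nu^{[\ell_r]}$ with $2d\le r\le R$.

The influence of a cell $c$ is $\iota_c=\sum_{A\ni c}\|P_A\|_2^2$. These influences sum to at most $d$. Set $N=\lceil d/\epsilon^2\rceil$. We will choose thresholds

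$$1=\tau_0>\tau_1>\dots>\tau_N>0,$$

each sufficiently small in terms of the preceding one, independently of $n$, $\nu$, $P$ and $\sigma$.

For some $s<N$, the cells with $\tau_{s+1}<\iota_c\le\tau_s$ have total influence at most $\epsilon^2$. Delete every $P_A$ involving such a cell. This changes $P$ by at most $\epsilon$ in $L^2(\nu)$. We keep the name $P$ for the result.

Let $H$ be the union of the cells whose original influence exceeds $\tau_s$. Define

$$D_s=\lceil d\ell_{2d}/\tau_s\rceil+dN,\qquad r=4D_s,\qquad \lambda=\nu^{[\ell_r]}.$$

Then $|H|+dN\le D_s$. Below, $K$ denotes constants that may depend on $\tau_s$, and thus on $\ell_r$ and $c_r$, **but not on $\tau_{s+1}$**. Unmarked norms are in $L^2(\lambda)$.

For $I\in\mathcal B_{\ell_r}$, let $E_I$ be conditional expectation under $\lambda$ given the coordinates outside $I\setminus H$. Put $\Delta_I=1-E_I$. These orthogonal projections commute, since they act on different factors of $\lambda$. We claim that

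$$\max_I\|\Delta_IP\|^2\le\ell_r\tau_{s+1},\qquad \sum_I\|\Delta_IP\|^2\le d. \tag{12}$$

For the first bound, $\Delta_I$ kills each $P_A$ that avoids $I\setminus H$. The other components have total squared norm at most $\ell_r\tau_{s+1}$. For the second, any product of $d+1$ distinct $\Delta_I$ kills $P$. Hence $P$ lies in the eigenspaces of $\sum_I\Delta_I$ with eigenvalue at most $d$.

**Step 2: approximation under $\lambda$.** In $L^2(\nu_I)$, consider the span of the products $g(v_{I\cap H})f(v_I)$, with $g$ arbitrary and $f$ of degree at most $d$. Let $\Pi_I$ be the orthogonal projection onto this span, acting on the factor $I$. Its range contains that of $E_I$.

Put $u=\sigma(P)$ and define

$$Q=\sum_{\substack{\mathcal S\subseteq\mathcal B_{\ell_r}\\|\mathcal S|\le N}}\ \prod_{I\in\mathcal S}(\Pi_I-E_I)\prod_{I\notin\mathcal S}E_I\ u.$$

Each summand has degree at most $|H|+dN\le D_s$. The map $u\mapsto Q$ is an orthogonal projection commuting with every $\Delta_I$. Therefore $\|Q\|\le\|u\|\le2$, and

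$$\|\Delta_IQ\|\le\|\Delta_Iu\|\le\|u-\sigma(E_IP)\|\le\|\Delta_IP\|. \tag{13}$$

The first-order Taylor polynomial

$$\sigma(E_IP)+\nabla\sigma(E_IP)\cdot\Delta_IP$$

is fixed by $\Pi_I$. It differs from $u$ by at most $K|\Delta_IP|^2$. Since $\Delta_IP$ has degree at most $D_s$, inequality (11) gives $\|(1-\Pi_I)u\|^2\le K\|\Delta_IP\|^4$.

Every orthogonal component of $u$ omitted from $Q$ has either a factor $1-\Pi_I$ or more than $N$ factors $\Pi_I-E_I$. By (12) and (13),

$$\|u-Q\|^2\le\sum_I\|(1-\Pi_I)u\|^2+\frac1N\sum_I\|\Delta_Iu\|^2\le K\tau_{s+1}+\epsilon^2. \tag{14}$$

**Step 3: transfer to $\nu$.** Let $Z=(P,Q)$ and $\psi(p,z)=(\sigma(p)-z)^2$. The third derivatives of $\psi$ are bounded by $K(1+|p|+|z|)$.

Pass from $\lambda$ to $\nu$ through the hybrid laws in (5). Two consecutive hybrids have the same marginal outside one block $I$. Conditionally on those outside coordinates, the block has law $\nu_I$ in one hybrid and $\nu(\cdot\mid v_{<I})$ in the other.

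Expand $\psi(Z)$ to second order about $E_IZ$. As a function of $v_I$, the Taylor polynomial has degree at most $|H|+2D_s\le r$. Exactness makes its expectations under the two hybrids equal. The remainder is at most

$$K(1+|E_IZ|+|\Delta_IZ|)\,|\Delta_IZ|^3.$$

Both $E_IZ$ and $\Delta_IZ$ have degree at most $D_s$. By (5), their fourth moments under either hybrid equal those under $\lambda$. Hölder's inequality and (11) bound the expected remainder by $K\|\Delta_IZ\|^3$.

Summing over $I$, and using (12) and (13), gives

$$|E_\nu\psi(Z)-E_\lambda\psi(Z)|\le K\sqrt{\tau_{s+1}}. \tag{15}$$

Choose $\tau_{s+1}$ so that the terms containing it in (14) and (15) are each at most $\epsilon^2$. Then $\|u-Q\|_{L^2(\nu)}\le\sqrt3\,\epsilon$. Including the mollification and deletion, the total error is at most $4\epsilon\le\eta$. The lemma holds with $D=\max_{s<N}D_s$ and $R=4D$. ∎

## Appendix D. Proof of Theorem 2

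The inequality for the risks follows directly from (4) and the definition of $\rho_L$. By Lemma 2 and (2), it remains to compare $\mu_n$ with $\mu_n'$.

Fixing the $o(n)$ uncovered sites at $a$ changes tests by $o(1)$, so assume that $\Omega$ is exactly tiled. List the tiles consecutively. Within each tile, use the same ordering of sites, chosen so that every dyadic subcube is consecutive. The blocks of Section IV are now cubes.

Let $V_i$ be $X_i$ rounded to a finite grid $\mathcal A$. By (2), it suffices to prove the result for the images of $\mu_n$ and $\mu_n'$ under each fixed rounding, and then refine the grid. We keep the same names for these images.

For a cube $J$ of $m$ sites, put $\mathsf H_m=\mathsf H(V_J\mid Y)$. By stationarity and subadditivity, $\mathsf H_m/m$ converges along cubes to a limit $\mathsf h$.

**Step 1: $(\mu_n)$ is regular.** The expression in (R1) is $\mathsf H_k/k-\mathsf H_n/n$, so (R1) holds. The same argument applies to any finite-valued field jointly stationary with $Y$.

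For (R2), fix $m$ and let $f(X_J)$ be the indicator of one value of $V_J$. Choose $Y'$ as in (6). Apply (1) to its channel. This gives a finite quantization $U_i$ of $Y_i'$ and a bounded $h$ such that

$$\big\|f(X_J)-E[h(U_J)\mid X_J]\big\|_2\le\eta.$$

Write $I=J^k$. Let $\mathcal G_J$ be generated by $Y$ and the variables $U_i$ in $I$ before $J$. Given $X_J$, the variable $U_J$ is independent of $(\mathcal G_J,V_{<I})$. Pinsker's inequality therefore gives

$$\big\|E[f\mid\mathcal G_J,V_{<I}]-E[f\mid\mathcal G_J]\big\|_2\le\eta+\|h\|_\infty\sqrt{2\,\mathsf I(U_J;V_{<I}\mid\mathcal G_J)}. \tag{16}$$

By the chain rule,

$$\operatorname*{avg}_J\mathsf I(U_J;V_{<I}\mid\mathcal G_J)=\frac mn\sum_I\mathsf I(U_I;V_{<I}\mid Y).$$

Condition (R1) for the field $(U,V)$ makes this tend to zero when $n\to\infty$ and then $k\to\infty$.

By (6), $E[f\mid\mathcal G_J]$ is within $\eta$ of $E[f\mid Y]$ in $L^2$. Combine this with (16) and project onto $\sigma(Y,V_{<I})$. We obtain

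$$\limsup_k\limsup_n\operatorname*{avg}_J\big\|E[f\mid Y,V_{<I}]-E[f\mid Y]\big\|_2\le2\eta.$$

Here $\eta$ is arbitrary, and there are finitely many indicators $f$. Uniform continuity of entropy on a finite simplex now gives

$$\epsilon(m,k):=\limsup_n\operatorname*{avg}_J\mathsf I(V_J;V_{<J^k}\mid Y)\longrightarrow0\quad(k\to\infty).$$

This is (R2).

**Step 2: $(\mu_n')$ is regular.** Let $\beta$ be an independent uniform tile index. Write $(X^*,V^*,Y^*)$ for the contents of that tile, translated to $B$. Unconditionally they have the law of $(X_B,V_B,Y_B)$.

Given $S$, the law of $X^*$ is $\bar P$, and $Y^*$ is its channel output. Thus $\bar P_{Y^*}$ is the law of $X^*$ given $(Y^*,S)$. For $A,A'\subseteq B$, with copies $A_j,A_j'$ in the tiles,

$$\operatorname*{avg}_j\mathsf H(V_{A_j}\mid V_{A_j'},Y,S)\le\mathsf H(V_A^*\mid V_{A'}^*,Y^*,S)\le\mathsf H(V_A\mid V_{A'},Y_B). \tag{17}$$

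The middle term is the corresponding expected entropy under $\mu_n'$, averaged over tiles.

As the tiles grow, most $m$-blocks are far from their boundaries. Martingale convergence gives

$$\operatorname*{avg}_{J\subset B}\mathsf H(V_J\mid Y_B)\to\mathsf H_m. \tag{18}$$

Also, $\mathsf H(S)\le\log|\mathcal P|=o(n)$. By (17), the expected total entropy of $\mu_n'$ is at least

$$\mathsf H(V_\Omega\mid Y,S)\ge\mathsf H_n-o(n).$$

Together with (17) and (18), this bounds the upper limit in (R1) for $\mu_n'$ by $\mathsf H_k/k-\mathsf h$. So (R1) holds.

For fixed $m\le k$, the chain rule gives

$$\operatorname*{avg}_J\mathsf I(V_J;S\mid V_{<J^k},Y)\le\frac kn\sum_{I\in\mathcal B_k}\mathsf I(V_I;S\mid V_{<I},Y)\le\frac kn\mathsf H(S)\to0.$$

Hence

$$\operatorname*{avg}_J\mathsf H(V_J\mid V_{<J^k},Y,S)\ge\mathsf H_m-\epsilon(m,k)-o(1). \tag{19}$$

Tiles are independent under $\mu_n'$, so conditioning on the past involves only the current tile. Equations (17)–(19) bound the upper limit in (R2) for $\mu_n'$ by $\epsilon(m,k)$. So (R2) holds as well.

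**Step 3: the local marginals agree.** Drop $V_{<J^k}$ from the conditioning in (19) and let $k\to\infty$. Together with (18), this shows that

$$\operatorname*{avg}_{J\subset B}\big[\mathsf H(V_J^*\mid Y^*)-\mathsf H(V_J^*\mid Y,S,\beta)\big]\to0.$$

Both $\sigma(Y^*,S)$ and $\sigma(Y,\beta)$ lie between these two conditioning fields. By Pinsker's inequality, the $m$-block marginals of $\mu_n'$ and $\mu_n$ approach each other in average expected total variation. Therefore

$$E\bar d\big(\mu_n^{[m]},(\mu_n')^{[m]}\big)\to0\qquad\text{for every block length }m.$$

Apply Theorem 1 to both regular sequences, use (2), and let $m\to\infty$. This gives $E\rho_L(\mu_n,\mu_n')\to0$. ∎

## Appendix E. Proof of Theorem 4

We hide one bit at each of infinitely many scales. Each bit changes the clean signal substantially, but is almost invisible in a noisy window of its own scale.

Let $\mathbb F_j$ be the field with $Q_j=2^{j+4}$ elements, listed in a fixed order. Put $n_0=1$ and $n_{j+1}=Q_jn_j$. A word of level $j$ has length $n_j$ and a label in

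$$\mathcal L_j=\mathbb F_j\times\mathbb F_j\times\{0,1\}.$$

Call the three components its *position*, *share* and *bit*.

Since $|\mathcal L_{j+1}|=8Q_j^2\le Q_j^3$, we can assign distinct polynomials $p_\alpha$ over $\mathbb F_j$ to the labels $\alpha\in\mathcal L_{j+1}$. We take them to have degree at most three and zero constant term.

**The words.** Number the labels in $\mathcal L_0$ from $0$ to $|\mathcal L_0|-1$. A level-zero word with label $\alpha$ is uniform on the grid

$$\Big\{a+\frac{b-a}{m}\Big(i+\frac{\alpha}{|\mathcal L_0|}\Big):0\le i<m\Big\}.$$

By C2, the output laws for different labels approach each other as $m\to\infty$. Fix $m$ so that they dominate a common measure of mass $1-\eta_0$, where $\eta_0\le1/(2Q_0^2)$. The grids are separated by some $\delta>0$.

Fix $\omega\in\{0,1\}^{\mathbb N}$. To generate a word of level $j+1$ with label $\alpha$, draw $r$ uniformly from $\mathbb F_j$. Then concatenate conditionally independent words of level $j$ with labels

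$$(u,\ r+p_\alpha(u),\ \omega_j),\qquad u\in\mathbb F_j.$$

**Separation.** Two words with different labels have equal shares in at most three children, because a nonzero polynomial of degree at most three has at most three roots. By induction, level-$j$ words with different labels are at $\ell_1$ distance at least

$$\delta n_j\prod_{i<j}(1-3/Q_i)\ge\delta n_j/2. \tag{20}$$

This holds even if they are generated with different $\omega$.

Let $\mathcal S_{j,z}$ consist of all subwords of length $4n_j$ in words of level greater than $j$ generated with $\omega_j=z$. Take a word from $\mathcal S_{j,0}$ and one from $\mathcal S_{j,1}$. Let $i\le j$ be the largest level at which their inherited block partitions align.

If $i=j$, aligned blocks have different bits. If $i<j$, they have different positions. Complete aligned blocks cover at least three quarters of the window. By (20), the two words are at normalized $\ell_1$ distance at least $3\delta/8$.

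For $n=4n_j$, define

$$F_n(x)=\min\Big\{1,\frac3{\delta n}\operatorname{dist}_{\ell_1}(x,\mathcal S_{j,0})\Big\}.$$

Then $F_n=z$ on $\mathcal S_{j,z}$. For other $n$, set $F_n=0$.

**Concealment.** We claim that the output laws of level-$j$ words dominate a common measure, independent of the label, of mass $1-\eta_j$, where $\eta_j\le1/(2Q_j^2)$.

Write each child's output law as its common part plus a remainder, and expand the product. A single share is uniform whatever the parent's label. After averaging over $r$, all terms with at most one remainder factor are therefore independent of that label. The other terms have total mass

$$\eta_{j+1}\le\frac{Q_j^2\eta_j^2}{2}\le\frac1{8Q_j^2}=\frac1{2Q_{j+1}^2}.$$

This proves the claim.

**The source.** Let the $\omega_j$ be independent fair bits. Generate a word of level $J$ with a fixed label, repeat it periodically, and shift it uniformly. Take a weak limit point of the law of $(\omega,X)$ as $J\to\infty$.

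In the limit, $X$ is stationary given $\omega$. Every window of length $4n_j$ belongs to $\mathcal S_{j,\omega_j}$ almost surely. Thus $F_{4n_j}(X_1^{4n_j})=\omega_j$ is shift invariant, and is constant in almost every ergodic component. The Bayes risk of such a component is zero.

Before taking the limit, condition on the shift, on all $\omega_i$ with $i\ne j$, and on the positions and shares at level $j$. These variables are independent of $\omega_j$. The window meets at most five level-$j$ words. By concealment, its output laws for $\omega_j=0$ and $\omega_j=1$ are within $5\eta_j$ in total variation. This bound passes to the limit because the input alphabet is finite.

Every denoiser therefore has expected loss at least $(1-5\eta_j)/2$ at length $4n_j$. Apply the reverse Fatou lemma to the ergodic decomposition. Some component with zero Bayes risk has upper limiting expected loss at least $1/2$. ∎

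## References

[1] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," arXiv:0807.3396, 2008.

[2] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] A. Dembo and T. Weissman, "Universal denoising for the finite-input general-output channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] E. Ordentlich, "Denoising as well as the best of any two denoisers," arXiv:2007.05905, 2020.

[5] D. Song, A. Özgür and T. Weissman, "The performance of compression-based denoisers," arXiv:2512.14539, 2025.

[6] M. Frey, J. H. Manton and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[7] Y. Ephraim and D. Malah, "Speech enhancement using a minimum mean-square error short-time spectral amplitude estimator," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, 1984.

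[8] J. Johnson, A. Alahi and L. Fei-Fei, "Perceptual losses for real-time style transfer and super-resolution," *Proc. ECCV*, 2016.

[9] P. C. Shields, "Almost block independence," *Z. Wahrsch. Verw. Gebiete*, vol. 49, 1979.

[10] D. S. Ornstein and B. Weiss, "How sampling reveals a process," *Ann. Probab.*, vol. 18, 1990.

[11] D. S. Ornstein, "An example of a Kolmogorov automorphism that is not a Bernoulli shift," *Adv. Math.*, vol. 10, 1973.

[12] M. Peligrad and W. B. Wu, "Central limit theorem for Fourier transforms of stationary processes," *Ann. Probab.*, vol. 38, 2010.

[13] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[14] D. M. Kane, "$k$-independent Gaussians fool polynomial threshold functions," *Proc. IEEE Conf. Computational Complexity*, 2011.

[15] I. Diakonikolas, R. A. Servedio, L.-Y. Tan and A. Wan, "A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions," *Proc. IEEE Conf. Computational Complexity*, 2010.

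[16] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inform. Process. Lett.*, vol. 88, 2003.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[18] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, vol. 20, 2015.

[19] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
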